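# Update-Dependent Delays in Cache-Aided Asynchronous Federated Learning: An Error Floor and the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Cache-aided asynchronous federated learning (CA²FL) counters data heterogeneity by reusing each client's latest update until that client reports again. The total weight of an update is therefore the time it spends in the cache. We ask what happens when the delays depend on the updates themselves, as they do when clients are selected by reported loss or when running time varies with the minibatch. We first show that CA²FL can then fail to converge, even with identical convex losses and bounded delays, and we determine its worst-case error floor. We then propose a cache in which every weight is fixed before the corresponding minibatch is drawn. For every profile of state delays, we prove that this method has the optimal round complexity, up to universal constants, among all randomized algorithms. Update dependence adds exactly one term to that complexity. When only the average state delay is bounded, the new term is of order $T^{-2/3}$ in the squared gradient norm, and with $N$ clients it can cost a factor of $\sqrt N$ in rounds.

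## 1. Introduction

In buffered asynchronous federated learning (Nguyen et al., 2022), the server updates its model whenever $M$ of the $N$ clients have reported. Frequent reporters then have more influence, which is harmful when clients hold different data. CA²FL (Wang et al., 2023) addresses this by caching one update per client. Its guarantee is stated for any arrival pattern with bounded delays.

That condition limits the size of the delays, but says nothing about what they depend on. Selection rules may favor clients according to their last reported loss (Lai et al., 2021; Cho et al., 2022). A minibatch of long sequences takes longer to process, and a device may rest after an expensive job. In each case, timing is correlated with gradient noise. This matters especially for a cache, which converts waiting time into weight. We therefore ask:

*Does caching still work when delays depend on the updates, and what is the unavoidable cost of this dependence?*

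A safe response is to wait for every client before each step, but this multiplies the entire complexity by the maximum delay. The sharper guarantees that we know of for heterogeneous clients treat timing as independent of the noise (see Appendix A). Our contributions are as follows.

- We show that CA²FL has a worst-case error floor of order $\sigma^2\zeta_{\max}M/N$, where $\sigma^2$ is the gradient variance and $\zeta_{\max}$ is the maximum state delay.
- We propose a precommitted cache, PC-CA²FL, which converges under arbitrary dependence between delays and updates. It needs no bound on heterogeneity or on gradients, and its leading term involves only the average state delay.
- We prove a matching lower bound for every delay profile, allowing arbitrary randomized servers and local procedures. This identifies the cost of update dependence up to universal constants.

## 2. Preliminaries

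**Federated learning framework.** We minimize $f=\frac1N\sum_{i=1}^NF_i$ over $\mathbb R^d$. Each $F_i$ is $L$-smooth and possibly nonconvex, and $f(x_1)-\inf f\le\Delta$. Client $i$ has unbiased stochastic gradients of $F_i$ with variance at most $\sigma^2$. The goal is a point with $\|\nabla f\|\le\varepsilon$.

**Asynchronous protocol.** A *job* is one local computation using $K$ fresh samples. Each client has at most one job in flight. Round $t\in[T]$ has four stages:

1. A scheduler dispatches some idle clients, which receive $x_t$.
2. The samples of these jobs are drawn.
3. The scheduler lets $M$ jobs arrive, possibly including new ones. Their clients form the set $\mathcal S_t$ and become idle.
4. The server computes $x_{t+1}$.

The scheduler may use everything drawn so far, including the samples of jobs in flight. We call it *oblivious* if all dispatch and arrival times are independent of the samples.

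The *state delay* is $\zeta_t^i=t-r$, where $r$ is the dispatch round of the last job of client $i$ to arrive before round $t$. We set $r=0$ if there is no such job.

**Cached update calibration.** Take $K=1$ and absorb the local learning rate into $\eta$. CA²FL stores the latest gradient $h_t^i$ of each client, initially zero, and their average $h_t$. On receiving $g_t^i$ for $i\in\mathcal S_t$, it sets

$$x_{t+1}=x_t-\eta\Big(h_t+\frac1M\sum_{i\in\mathcal S_t}(g_t^i-h_t^i)\Big)$$

and overwrites those entries. The calibration term equals $\frac NM(h_{t+1}-h_t)$, so it telescopes:

$$x_t=x_1-\eta\sum_{s<t}h_s-\eta\frac NMh_t.\tag{2.1}$$

Thus the lasting weight of an update is proportional to its time in the cache, and this time is decided after its noise is drawn.

**Theorem 2.1** (*Informal*; see Theorem B.4)**.** *With vanishing step sizes and state delays at most $\zeta_{\max}\ge2N/M$, the worst-case limit of $\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|^2$ for CA²FL is $\Theta(\sigma^2\zeta_{\max}M/N)$.*

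*Remark* 2.2. The bad example has identical convex losses and bounded noise, and every job arrives in its dispatch round. Without a cache, the method would be ordinary minibatch SGD and would converge. Hence Theorem 4.1 of Wang et al. (2023) needs an independence condition beyond its stated assumptions. Their Eq. (F.4) relies on one when it replaces cached stochastic gradients by their means.

## 3. Proposed Method: PC-CA²FL

Algorithm 1 changes how updates are weighted and when cache entries are replaced. Divide the rounds into blocks $B_k=\{(k-1)H+1,\dots,kH\}$.

**Precommitted weights.** Suppose that job $e$ is dispatched in round $t$, and that the previous dispatch of the same client was in round $r$, with $r=0$ for a first job. The job represents its client on the interval $I_e=\{r+1,\dots,t\}$. Its weight in block $k$ is

$$w_{e,k}=|I_e\cap B_k|/H.$$

This weight is known before the samples are drawn. Block $k$ of a client is *complete* once the intervals of its arrived jobs cover $B_k$. Their weights in that block then sum to one, however fast or slow the client is.

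**Cached variable update.** The server waits two further blocks before using block $k$. If a client has not completed block $k$ by then, the server uses that client's latest complete block.

**Algorithm 1** Precommitted Cache-Aided Asynchronous FL

**Input:** initial point $x_1$, block length $H$, step length $\eta$

1. Set all $G_k^i=0$.
2. **For** $t=1,\dots,T$:
   - Each newly dispatched job $e$ computes the mean $g_e$ of $K$ stochastic gradients at $x_t$.
   - For each arriving job $e$, from client $i$, set $G_k^i\leftarrow G_k^i+w_{e,k}g_e$ for all $k$.
   - **If** $t=(k+2)H$ for some $k\ge1$ and every client has a complete block, take *step $k$*:
     - Let $j_k^i$ be the latest complete block of client $i$ among $1,\dots,k$.
     - Set $v_k=\frac1N\sum_iG^i_{j_k^i}$ and $y_k=x_t$.
     - Set $x_{t+1}=x_t-\eta v_k/\|v_k\|$, with $0/0=0$.
   - **Otherwise** set $x_{t+1}=x_t$.
3. **Output** $\hat x=y_k$ for a uniformly random step $k$, or $x_1$ if no step was taken.

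**Discussion.** The server ignores blocks newer than $k$ even when they are complete, because their availability may depend on their noise. Consequently, the scheduler can bias $v_k$ only by making a client's state delay exceed $H$.

The server needs three vectors per client: the current cache entry and at most two later blocks. Clients keep no state and send one vector per job.

## 4. Convergence Analysis

We describe the state delays by a *profile* $\Psi$, which bounds their average excess over each threshold:

$$\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\mathbb E(\zeta_t^i-u)_+\le\Psi(u)\qquad\text{for all }u\ge0.\tag{4.1}$$

In particular, $\bar\zeta:=\Psi(0)$ bounds the average state delay. Define $T_0$ and $D_\varepsilon$ as the nonnegative solutions of

$$T_0=N\Psi(T_0),\qquad K\varepsilon^2D_\varepsilon^2=\sigma^2\bar\zeta\,\Psi(D_\varepsilon).\tag{4.2}$$

Up to constants, $T_0$ is the longest horizon over which one client can stay silent. Similarly, $D_\varepsilon$ measures how long the scheduler can hold back a fraction $K\varepsilon^2/\sigma^2$ of the jobs.

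**Theorem 4.1** (*Informal*; see Theorems B.5 and B.6)**.** *Under any scheduler satisfying (4.1), PC-CA²FL finds an $\varepsilon$-stationary point with probability at least $2/3$ in*

$$\mathcal O\bigg(T_0+\frac{L\Delta}{\varepsilon^2}\Big(\bar\zeta+\frac{\bar\zeta\sigma^2}{NK\varepsilon^2}+D_\varepsilon\Big)\bigg)\tag{4.3}$$

*rounds.*

*Remark* 4.2. Since $D_\varepsilon\le\bar\zeta\sigma/(\sqrt K\varepsilon)$, the variance term dominates as $\varepsilon\to0$. For balanced participation, where $\bar\zeta=\Theta(N/M)$, it gives a squared gradient norm of order $1/\sqrt{TKM}$. This is the rate stated for CA²FL, now obtained with constant probability under update-dependent delays and arbitrary heterogeneity.

## 5. The Cost of Update Dependence

**Theorem 5.1** (*Informal*; see Theorem B.6)**.** *For every profile, no randomized algorithm improves on (4.3) by more than a universal constant. Against oblivious schedulers, the optimal complexity is the same expression without $D_\varepsilon$.*

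Table 1 evaluates the additional term.

*Table 1.* Order of $D_\varepsilon$ when $\rho:=\sigma/(\sqrt K\varepsilon)\ge2$.

| State delays | $\Psi(u)$ | $D_\varepsilon$ |
|---|---|---|
| Exponential tail | $\bar\zeta e^{-u/\bar\zeta}$ | $\bar\zeta\log\rho$ |
| Polynomial tail, fixed $a>0$ | $\bar\zeta(1+u/(a\bar\zeta))^{-a}$ | $\bar\zeta\rho^{2/(2+a)}$ |
| Bounded average and maximum | $\bar\zeta(1-u/\zeta_{\max})_+$ | $\min\{\zeta_{\max},\bar\zeta\rho\}$ |
| Bounded average only | $\bar\zeta$ | $\bar\zeta\rho$ |

*Remark* 5.2. In the last row, once $T$ exceeds a constant multiple of $N\bar\zeta$, the optimal squared gradient norm has order

$$\sqrt{\frac{L\Delta\sigma^2\bar\zeta}{NKT}}+\Big(\frac{L\Delta\sigma\bar\zeta}{\sqrt K\,T}\Big)^{2/3}+\frac{L\Delta\bar\zeta}T.$$

The middle term is a joint effect of noise and delay that no algorithm can remove. At fixed $\bar\zeta$, it ends the linear speedup at $N\approx\rho$, whereas with oblivious timing the speedup continues until $N\approx\rho^2$. At $N=\rho^2$, the two complexities differ by a factor of order $\sqrt N$, apart from the start-up term $T_0$.

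## 6. Conclusions

A cache weights an update by its lifetime, so delays that depend on updates turn noise into persistent bias. Fixing the weights at dispatch and replacing entries on a common clock restores convergence at the optimal rate.

Our lower bound uses rare large gradients, sample-dependent running times, and dispatch times set by the environment. We do not know the optimal rate for light-tailed noise, or when only the dispatch times depend on the updates. Choosing $H$ requires the problem parameters, and we have not evaluated the method empirically.

# A. Related Work

**Heterogeneous clients.** Besides CA²FL, gradient tables appear in MIFA (Gu et al., 2021), FedVARP (Jhunjhunwala et al., 2022), and dual-delayed SGD (Wang et al., 2024). Tyurin & Richtárik (2023), Maranjyan (2026), and Mahran et al. (2026) study optimal time complexity for exogenous computation speeds. To our knowledge, none of these analyses covers timing that depends on gradient noise.

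Weighting by participation gaps is used by Wang & Ji (2024) and Xiang et al. (2024). We use gaps between dispatches, because the gap ending at an arrival can depend on the arriving sample.

**Asynchronous SGD.** Cohen et al. (2021), Koloskova et al. (2022), and Mishchenko et al. (2022) give guarantees that avoid the maximum delay. Mania et al. (2017) and Leblond et al. (2018) index updates by when they start, which preserves unbiasedness when running times depend on samples. Our martingale uses the same ordering.

Closest in motivation is Dahan et al. (2026), who treat data-dependent delays with momentum for workers sharing one objective. With heterogeneous clients, the server must also equalize client weights and substitute for absent clients.

**Techniques.** The bias in Theorem 2.1 is a form of optional-stopping bias (see Shin et al., 2019). Our use of normalized steps follows Cutkosky & Mehta (2020). The lower bound builds on hidden chains (Carmon et al., 2020), Bernoulli revelation of the next link (Arjevani et al., 2023), and the division of links by parity (Arjevani & Shamir, 2015). We add a scheduler that delays the revealing samples while respecting a prescribed profile.

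# B. Assumptions and Formal Statements

**Assumption B.1** (Smoothness)**.** Each $\nabla F_i$ is $L$-Lipschitz, and $f(x_1)-\inf f\le\Delta$. We take $x_1=0$.

**Assumption B.2** (Bounded Variance)**.** Samples are drawn independently of each other and of the past. At every point $x$, the stochastic gradient of client $i$ has mean $\nabla F_i(x)$ and variance at most $\sigma^2$.

**Assumption B.3** (State Delay Profile)**.** Inequality (4.1) holds for a continuous, nonincreasing $\Psi\ge0$ with $\Psi(u)\ge\Psi(0)-u$.

The left side of (4.1) has all these properties as a function of $u$. They also ensure that each equation in (4.2) has a unique solution.

**Theorem B.4** (Error floor of CA²FL)**.** *Let $K=1$, let $m=N/M\ge2$ and $\kappa\ge2$ be integers, and put $\zeta_{\max}=m\kappa$. Let $\eta=\eta_T$ satisfy $\eta_T\to0$ and $T\eta_T\to\infty$. Under Assumptions B.1 and B.2, if all state delays are at most $\zeta_{\max}$, then*

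$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le4\kappa\sigma^2.$$

*For some such instance and scheduler, with identical convex losses, the limit is at least $\kappa\sigma^2/512$.*

**Theorem B.5** (Convergence of Algorithm 1)**.** *Suppose Assumptions B.1–B.3 hold. Let $H$ be an integer with $\bar\zeta\le H\le T/8$, and let $\eta=\frac13\sqrt{\Delta H/(LT)}$. There is an event $\mathcal E$ of probability at least $1-32N\Psi(T/4)/T$ such that*

$$\mathbb E\big[\|\nabla f(\hat x)\|\mathbf 1_{\mathcal E}\big]\le24\sqrt{\frac{L\Delta H}T}+16\sigma\sqrt{\frac{\bar\zeta}{NKH}}+\frac{40\sigma}H\sqrt{\frac{\bar\zeta\,\Psi(H)}K}.\tag{B.1}$$

*For oblivious schedulers, the last term can be omitted.*

For the lower bound, an *algorithm* consists of a server and clients with unlimited memory and randomness. They exchange arbitrary messages at dispatches and arrivals. Each job makes $K$ adaptively chosen stochastic gradient queries, one per sample.

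Let $T^*(\varepsilon)$ be the least $T$ for which some algorithm has its server output an $\varepsilon$-stationary point with probability at least $2/3$. The guarantee must hold for every dimension, instance, and scheduler satisfying Assumptions B.1–B.3.

**Theorem B.6** (Optimal complexity)**.** *There is a universal $c>0$ with the following property. If $M\le N/3$, $\bar\zeta\ge27\lceil N/M\rceil$, and $\varepsilon^2\le cL\Delta$, then*

$$T^*(\varepsilon)=\Theta\bigg(T_0+\frac{L\Delta}{\varepsilon^2}\Big(\bar\zeta+\frac{\bar\zeta\sigma^2}{NK\varepsilon^2}+D_\varepsilon\Big)\bigg),$$

*with universal constants. For oblivious schedulers, the same holds without $D_\varepsilon$. Algorithm 1 attains both upper bounds, and these do not require the conditions on $M$ and $\bar\zeta$.*

The condition on $\bar\zeta$ loses only a constant factor. After round $N/(2M)$, at least half of the clients always have state delay above $N/(2M)$.

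# C. Error Floor of CA²FL

*Proof of Theorem B.4.* Let $\bar\xi_t$ be the average gradient noise in the cache at the start of round $t$. Empty entries contribute zero.

**Upper bound.** Put $z_t=x_t+\eta mh_t$. By (2.1), $z_{t+1}=z_t-\eta h_t$. For $L\eta\le1/2$, smoothness and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give

$$\sum_t\|\nabla f(z_t)\|^2+\frac12\sum_t\|h_t\|^2\le\frac{2\Delta}\eta+\sum_t\|h_t-\nabla f(z_t)\|^2.\tag{C.1}$$

For $t>\zeta_{\max}$, every cache entry was computed at some $x_s$ with $t-\zeta_{\max}\le s<t$. Hence

$$\|h_t-\nabla f(z_t)\|\le\|\bar\xi_t\|+L\eta(m+1)\sum_{s=t-\zeta_{\max}}^{t-1}\|h_s\|.$$

These rounds contribute at most $2\sum_t\|\bar\xi_t\|^2+2L^2\eta^2(m+1)^2\zeta_{\max}^2\sum_t\|h_t\|^2$ to the last sum in (C.1). The first $\zeta_{\max}$ rounds involve boundedly many jobs, so they contribute $\mathcal O(1)$ in expectation, uniformly in $T$ and $\eta$. Also,

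$$\tfrac12\|\nabla f(x_t)\|^2\le\|\nabla f(z_t)\|^2+L^2\eta^2m^2\|h_t\|^2.$$

For small $\eta$, the left side of (C.1) absorbs all terms in $\|h_t\|^2$. This leaves

$$\sum_t\mathbb E\|\nabla f(x_t)\|^2\le\frac{4\Delta}\eta+4\sum_t\mathbb E\|\bar\xi_t\|^2+\mathcal O(1).$$

At most $MT+N$ jobs are dispatched, and each is cached for at most $\zeta_{\max}$ rounds. By Jensen's inequality, $\sum_t\mathbb E\|\bar\xi_t\|^2\le\zeta_{\max}(MT+N)\sigma^2/N$. Dividing by $T$ proves the upper bound.

**The example.** Assume $\sigma>0$, and put $a=\sigma\sqrt{\kappa-1}$ and $G=a/16$. All clients have the same loss on $\mathbb R$, with derivative

$$f'(x)=\max\{-G,\min\{G,Lx\}\}.$$

Split the clients into $M$ groups of size $m$. One client per group has exact gradients. The others have additive noise equal to $a$ with probability $1/\kappa$, and to $-a/(\kappa-1)$ otherwise. This noise has mean zero and variance $\sigma^2$.

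In each round, each group dispatches one job, which arrives immediately. The clients of a group take turns owning slots of $\kappa$ rounds. The owner is dispatched repeatedly until it reports a gradient above $a/2$ or its slot ends. Any remaining rounds of the slot go to the exact client. All state delays are therefore at most $m\kappa$.

A report exceeds $a/2$ exactly when its noise equals $a$. Thus the schedule and the sequence $\bar\xi_t$ do not depend on $\eta$.

**Bounding the bias.** Put $q=1-1/\kappa$. After $k$ rounds of its slot, a noisy owner has expected cached noise

$$a(1-q^k)-\frac a{\kappa-1}q^k=a(1-q^{k-1})\ge0.$$

For $k=\kappa$ this is at least $a/2$, and the entry is then kept for the next $m-1$ slots. Successive cycles of a client are independent and identically distributed. The strong law of large numbers gives

$$\lim_{t\to\infty}\frac1t\sum_{s<t}\bar\xi_s\ge\Big(\frac{m-1}m\Big)^2\frac a2\ge2G\qquad\text{almost surely}.$$

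We have $h_s\ge\bar\xi_s-G$ and $|h_t|\le a+G$. By (2.1), $x_t\le-\eta Gt/2$ for all $t\ge t_0$, where $t_0$ is almost surely finite and does not depend on $\eta$. Hence $|f'(x_t)|=G$ for $t\ge\max\{t_0,2/(L\eta)\}$. Since $T\eta\to\infty$, dominated convergence shows that the limit equals $G^2\ge\kappa\sigma^2/512$. □

The argument does not use the points at which gradients are evaluated. It therefore also applies at full concurrency, where each client is dispatched again as soon as it arrives. The same arrival order then has state delays at most $2m\kappa$.

# D. Convergence Analysis for PC-CA²FL

*Proof of Theorem B.5.* Write $R=T/H$ and $\sigma_K=\sigma/\sqrt K$. Let $\mathcal K$ be the set of steps taken. It is an interval of at most $R$ integers.

For a job $e$ of client $i$ dispatched in round $r$, put $\xi_e=g_e-\nabla F_i(x_r)$. Define

$$n_k^i=\sum_{e\text{ of client }i}w_{e,k}\,\xi_e,$$

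where the sum includes every dispatched job, whether or not it has arrived. If block $k$ is complete, then $n_k^i$ is the noise in $G_k^i$.

For $k\in\mathcal K$, let $\ell_k^i=k-j_k^i$, and call $(k,i)$ *late* if $\ell_k^i\ge1$. Finally, put

$$W=\sum_{e,k}w_{e,k}^2,\qquad A=\sum_{k\in\mathcal K}\sum_i\ell_k^i.$$

**Bounding $W$ and $A$.** Let $r<r'$ be consecutive dispatch rounds of client $i$, allowing $r=0$. For $r<t\le r'$ we have $\zeta_t^i\ge t-r$. These rounds contribute at least $(r'-r)^2/2$ to $\sum_t\zeta_t^i$. Since $\sum_kw_{e,k}^2\le|I_e|^2/H^2$, we obtain

$$\mathbb EW\le2NR\bar\zeta/H.\tag{D.1}$$

If $(k,i)$ is late, every job of client $i$ that has arrived by step $k$ was dispatched before round $(j_k^i+1)H$. For $t=(k+1)H+b$ with $1\le b\le H$, it follows that $\zeta_t^i>\ell_k^iH+b$. Therefore

$$\sum_{t\in B_{k+2}}(\zeta_t^i-H)_+\ge(\ell_k^i-1)H^2+H^2/2\ge\ell_k^iH^2/2.$$

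Summing over late pairs and applying (4.1) gives

$$\mathbb EA\le2NR\,\Psi(H)/H\le2NR.\tag{D.2}$$

**Descent.** For any vectors $g$ and $v$, we have $\langle g,v/\|v\|\rangle\ge\|g\|-2\|v-g\|$. Smoothness and telescoping then yield

$$\sum_{k\in\mathcal K}\|\nabla f(y_k)\|\le\frac\Delta\eta+\frac{L\eta R}2+2\sum_{k\in\mathcal K}\|v_k-\nabla f(y_k)\|.$$

The model is constant within a block and moves by at most $\eta$ between blocks. Each job contributing to $G^i_{j_k^i}$ was dispatched in one of the blocks $j_k^i,\dots,k+2$. Its model is therefore within $\eta(\ell_k^i+2)$ of $y_k$. Since the weights of a complete block sum to one,

$$\|v_k-\nabla f(y_k)\|\le L\eta\Big(2+\frac1N\sum_i\ell_k^i\Big)+\Big\|\frac1N\sum_in^i_{j_k^i}\Big\|.$$

Let $Z$ be the sum of the last norm over $k\in\mathcal K$. Using (D.2),

$$\mathbb E\sum_{k\in\mathcal K}\|\nabla f(y_k)\|\le\frac\Delta\eta+9L\eta R+2\,\mathbb EZ.\tag{D.3}$$

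The indices $j_k^i$ depend on the noise, so we compare them with the fixed index $k$:

$$Z\le\underbrace{\sum_{k\le R}\Big\|\frac1N\sum_in_k^i\Big\|}_{I}+\underbrace{\frac1N\sum_{(k,i)\text{ late}}\big(\|n_k^i\|+\|n^i_{j_k^i}\|\big)}_{II}.$$

**Bounding $I$.** Order the jobs by dispatch. The noises $\xi_e$ are martingale differences with conditional second moments at most $\sigma_K^2$. Each $w_{e,k}$ is determined before $\xi_e$ is drawn. Orthogonality gives

$$\sum_k\mathbb E\Big\|\sum_in_k^i\Big\|^2=\sum_{k,i}\mathbb E\|n_k^i\|^2\le\sigma_K^2\,\mathbb EW.\tag{D.4}$$

By Cauchy–Schwarz and (D.1), $\mathbb EI\le R\sigma_K\sqrt{2\bar\zeta/(NH)}$.

**Bounding $II$.** There are at most $A$ late pairs. Suppose block $j$ of client $i$ is used as a substitute in $c_{ij}$ late pairs. Their lags are distinct positive integers, so they sum to at least $c_{ij}^2/2$. Thus $\sum_{i,j}c_{ij}^2\le2A$. Applying Cauchy–Schwarz to both parts of $II$ gives, on every sample path,

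$$II\le\frac{1+\sqrt2}N\sqrt A\,\Big(\sum_{k,i}\|n_k^i\|^2\Big)^{1/2}.$$

Taking expectations, and using Cauchy–Schwarz with (D.1), (D.2), and (D.4), we obtain

$$\mathbb E\,II\le5R\sigma_K\sqrt{\bar\zeta\,\Psi(H)}/H.$$

**Oblivious schedulers.** In this case we condition on the schedule, which fixes $\mathcal K$, the indices $j_k^i$, and all weights. For a late pair, the squared weights of the block used sum to at most $1\le\ell_k^i$. Orthogonality now gives

$$\mathbb E\sum_{k\in\mathcal K}\Big\|\sum_in^i_{j_k^i}\Big\|^2\le\sigma_K^2\,\mathbb E(W+A)\le4NR\sigma_K^2\bar\zeta/H.$$

Hence $\mathbb EZ\le2R\sigma_K\sqrt{\bar\zeta/(NH)}$.

**Start-up.** Let $k_0=\lceil\lfloor R\rfloor/2\rceil$ and $t_0=(k_0+2)H$. Since $R\ge8$, we have $T/2+H\le t_0\le T$. Let $\mathcal E$ be the event that step $k_0$ is taken. On this event, all steps $k_0,\dots,\lfloor R\rfloor-2$ are taken, so $|\mathcal K|\ge(R-4)/2\ge R/4$.

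Outside $\mathcal E$, some client has $\zeta_t^i>t-H$ for all $t\le t_0$. For that client, $\sum_t(\zeta_t^i-T/4)_+\ge T^2/32$. Markov's inequality and (4.1) give $\mathbb P(\mathcal E^c)\le32N\Psi(T/4)/T$.

**Merging pieces.** The left side of (B.1) is at most $4/R$ times the left side of (D.3). Substituting $\eta$ and the bounds on $\mathbb EZ$ proves the theorem. □

*Proof of the upper bounds in Theorem B.6.* For a large universal constant $C$, take

$$H=\Big\lceil\bar\zeta+C\frac{\bar\zeta\sigma^2}{NK\varepsilon^2}+CD_\varepsilon\Big\rceil,\qquad T\ge C\Big(T_0+\frac{L\Delta H}{\varepsilon^2}\Big).$$

By (4.2) and monotonicity, $\sigma\sqrt{\bar\zeta\Psi(H)/K}\le\varepsilon D_\varepsilon$ and $N\Psi(T/4)\le T_0$. Theorem B.5 and Markov's inequality bound the failure probability by $40/\sqrt C+72/C\le1/3$. For oblivious schedulers, omit $CD_\varepsilon$ from $H$. □

# E. Lower Bound

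*Proof of the lower bounds in Theorem B.6.* It suffices to prove each term separately. Put $P=\lfloor\bar\zeta/27\rfloor$. Then $P\ge N/M$, $P\ge\bar\zeta/54$, and

$$(P-u)_+\le\tfrac12(\bar\zeta-u)_+\le\tfrac12\Psi(u).\tag{E.1}$$

**The start-up term.** Suppose $T\le T_0/2$. Never dispatch client 1. Serve the others cyclically, $M$ per round, with immediate arrival. Their state delays are at most $P$.

Client 1 contributes at most $(T/N)\mathbf 1\{u<T\}\le\Psi(u)/2$ to the left side of (4.1). By (E.1), this oblivious schedule is admissible.

Give all clients the loss $Lx^2/2$ on $\mathbb R$ with exact gradients, and add $\pm2N\varepsilon x$ to the loss of client 1. Both instances have initial gap $2\varepsilon^2/L\le\Delta$, and the server cannot distinguish them. Their gradients are $Lx\pm2\varepsilon$, so no point is $\varepsilon$-stationary for both. On one of them, the success probability is at most $1/2$.

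**The hard function.** Fix smooth nonincreasing functions $\psi,\phi:[0,\infty)\to[0,\infty)$ such that:

- $\psi=1$ on $[0,1/4]$ and $\psi=0$ on $[1/2,\infty)$;
- $\phi$ is constant near zero, $\phi'\le-2$ on $[1/4,2]$, and $\phi=0$ on $[3,\infty)$.

Let $u_1,\dots,u_J$ be independent, uniformly random standard basis vectors of $\mathbb R^{d_0}$. For $z=(z_1,\dots,z_J)\in\mathbb R^{Jd_0}$, put $s_0=0$ and $s_j=\|z_j-u_j\|$. The $j$-th *link* is

$$\lambda_j(z)=\psi(s_{j-1})\phi(s_j).$$

Let $n=\lfloor N/3\rfloor\ge N/5$. Assign all odd links to $n$ clients and all even links to another $n$ clients. Call these clients *workers*. The remaining clients, of which there are at least $M$, are *helpers* and have no links. If $\mathcal J_i$ is the set of links of client $i$, define

$$\tilde F_i(z)=\frac12\|z\|^2-\frac Nn\sum_{j\in\mathcal J_i}\lambda_j(z),\qquad\tilde f(z)=\frac12\|z\|^2-\sum_{j=1}^J\lambda_j(z).$$

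Each link has gradient and Hessian bounded by universal constants. Links of equal parity involve disjoint coordinates, so every $\tilde F_i$ is $L_0$-smooth for a universal $L_0$. Moreover, $\tilde f(0)-\inf\tilde f\le J\phi(0)$.

Suppose $s_J>1/4$, and let $j$ be the least index with $s_j>1/4$. Then $\psi(s_{j-1})=1$. Differentiate $\tilde f$ in the variable $z_j$ along the unit vector $(z_j-u_j)/s_j$. Link $j+1$, if present, contributes $-\psi'(s_j)\phi(s_{j+1})\ge0$. Consequently,

$$\|\nabla\tilde f(z)\|\ge s_j-1-\phi'(s_j)\ge1.\tag{E.2}$$

**The oracle.** Let $\pi(z)=\max\{j\ge0:s_j<1/2\}$. Links beyond $\pi(z)+1$ have zero gradient. A sample is a coin $b\sim\mathrm{Bernoulli}(p)$, and client $i$ observes

$$z-\frac Nn\sum_{j\in\mathcal J_i,\ j\le\pi(z)}\nabla\lambda_j(z)-\frac Nn\,\frac bp\,\mathbf 1\{\pi(z)+1\in\mathcal J_i\}\,\nabla\lambda_{\pi(z)+1}(z).\tag{E.3}$$

This is unbiased for $\nabla\tilde F_i(z)$.

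Now set $F_i(x)=(2\varepsilon/\gamma)\tilde F_i(\gamma x)$ with $\gamma=L/(2\varepsilon L_0)$, and scale the oracle accordingly. Each $F_i$ is $L$-smooth, and the variance is at most $c_1\varepsilon^2(1-p)/p$ for a universal $c_1$. Assumptions B.1 and B.2 hold with

$$J=\Big\lfloor\frac{L\Delta}{4L_0\phi(0)\varepsilon^2}\Big\rfloor=\Theta\Big(\frac{L\Delta}{\varepsilon^2}\Big),\qquad p=\min\{1,c_1\varepsilon^2/\sigma^2\}.$$

By (E.2), any output with $s_J>1/4$ has gradient norm at least $2\varepsilon$.

**The scheduler.** Call a worker's job *marked* if any of its $K$ coins equals one. This has probability at most $q=\min\{1,Kp\}$. For a small universal constant $c_2$, put

$$D=P\max\{1,\lfloor c_2D_\varepsilon/P\rfloor\}\ge\max\{P,c_2D_\varepsilon/2\}.$$

Assign each client a residue modulo $P$, with at most $M$ clients per residue. A client is dispatched whenever it is idle at the start of a round with its residue. Marked jobs arrive $D$ rounds later, which is again at that residue. All other jobs arrive immediately. Remaining places in each buffer are filled by immediate jobs from helpers. This schedule depends only on the coins.

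**Checking the profile.** If the last job of client $i$ dispatched before round $t$ is unmarked, or does not exist, then $\zeta_t^i\le P$. A marked job remains the last dispatched job for at most $D+P\le2D$ rounds. During these rounds, $\zeta_t^i\le2D+P\le3D$.

If $T<P$, all state delays are below $P$, and (E.1) suffices. Otherwise, each worker has at most $2qT/P$ marked jobs in expectation. The left side of (4.1) is then at most

$$(P-u)_++\frac{12qD^2}P\mathbf 1\{u<3D\}.$$

By (E.1), it remains to show that $12qD^2/P\le\Psi(3D)/2$. If $D=P$, this follows from $12P\le(\bar\zeta-3P)/2$. Otherwise $D\le c_2D_\varepsilon$, and (4.2) gives

$$\frac{12qD^2}P\le\frac{12c_1c_2^2\,\bar\zeta\,\Psi(D_\varepsilon)}P\le648c_1c_2^2\,\Psi(D_\varepsilon)\le\frac12\Psi(3D),$$

provided $c_2\le1/3$ and $648c_1c_2^2\le1/2$. Hence Assumption B.3 holds.

**Hiding the chain.** We couple the true execution with a modified one in which each party has a *level*, initially zero. On receiving a message, a party raises its level to the sender's level if that is higher.

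A query by client $i$ at level $a$ is answered by (E.3) with $\pi(z)$ replaced by $\max\{j\le a:s_j<1/2\}$. If its coin equals one and $a+1\in\mathcal J_i$, the client moves to level $a+1$. Only in this case can the answer involve $u_{a+1}$.

Condition on the coins and on the algorithm's randomness. This fixes the schedule and all levels. By induction, the view of a party at level $a$ depends only on $u_1,\dots,u_a$.

Any point is within distance $1/2$ of at most one basis vector. A query or output made at level $a$ therefore has $s_j<1/2$ for some $j>a$ with probability at most $J/d_0$. Including the output, there are at most $Q=K(MT+N)+1$ points to consider. Take $d_0=4JQ$.

With probability at least $3/4$, none of these events occurs, and the two executions coincide. In that case, (E.2) shows that the output fails unless the server has reached level $J$.

**Merging pieces.** Each job starts at the server's current level, because the client's previous level has already been reported. A job can gain at most one level, because no client owns consecutive links. It gains a level only if it is marked. Thus reaching level $J$ requires $J$ marked jobs, each dispatched after the preceding one has arrived.

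This is impossible if $T<JD$. If instead $JD\le T\le JP/(8qN)$, the expected number of marked jobs is at most $2qNT/P\le J/4$. Level $J$ is then reached with probability at most $1/4$.

In either case, the algorithm succeeds with probability at most $1/2$, and the same holds for some fixed $u_1,\dots,u_J$. Therefore

$$T^*(\varepsilon)\ge J\max\Big\{D,\frac P{8qN}\Big\}=\Omega\bigg(\frac{L\Delta}{\varepsilon^2}\Big(\bar\zeta+D_\varepsilon+\frac{\bar\zeta\sigma^2}{NK\varepsilon^2}\Big)\bigg).$$

For oblivious schedulers, delay every worker job by $D=P$, whether or not it is marked. The profile calculation holds with $q$ replaced by one, and the bound on the number of marked jobs is unchanged. This gives the same lower bound without $D_\varepsilon$. □
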